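\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ew}{\mathbf{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{On the positional asymmetry that a platoon can tolerate:\\ a sharp threshold for independent random gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical agents with two integrators are known to need symmetric positional coupling. We find what replaces this condition when the positional gains are positive, lie in a fixed compact interval, and are independent from agent to agent, with a common distribution of the rear-to-front ratio $\rho$. If $\E\rho^{1/2}<1$ or $\E\rho^{-1/2}<1$, then disturbances are almost surely amplified exponentially in the number of agents. This holds for all linear boundary conditions and all linear controllers that satisfy a uniform low-frequency bound. For constant $\rho$ it is the symmetry condition. The threshold is sharp: if $\rho$ has a bounded density, $\E\log\rho<0$ and $\E\rho^{1/2}>1$, then PD control of a platoon with a leader almost surely makes all disturbance-to-position gains polynomial, although the coupling is asymmetric even on average. For bounded densities, this decides when polynomial scaling is achievable, except on the borderline $\E\rho^{1/2}=1$.
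\end{abstract}

\begin{IEEEkeywords}
Asymmetric control, string stability, heterogeneous platoon, wave transfer function, random walk.
\end{IEEEkeywords}

\section{Introduction}

A platoon with constant spacing needs two integrators in each open loop to follow a leader that moves at constant speed. The price is that disturbances can grow as they travel along the platoon \cite{Seiler}. For a long platoon, the main distinction is whether the $\mathcal H_\infty$ norms grow polynomially or exponentially in the number $N$ of agents.

Exponential growth is tied to asymmetry. Let $\rho_n$ be the ratio of the rear to the front positional gain of the $n$th agent. Exponential growth was proved in \cite{Tangerman} for PD control with a constant ratio different from one. In \cite{Fiedler,Scaling} it was proved for varying ratios with $\sup_n\rho_n<1$, provided that all controllers are multiples of one transfer function. Martinec, Herman and \v{S}ebek \cite{MHS} allowed unrelated front and rear controllers. Their main theorem says that a system of identical agents with $\rho\ne1$ is locally string unstable: one of its two wave transfer functions, if both are stable, has norm greater than one. Asymmetry in the velocity coupling alone can be beneficial \cite{HKA}, and positional asymmetry can be useful if only a few leading agents are disturbed \cite{Farnam}.

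Less is known when the agents differ. Lower bounds under a settling-time specification are given in \cite{MB}, and \cite{Pates} improves the scaling by designing a controller for each position in the string. For periodically repeated agents, \cite{Lyons} derives the condition $\prod_n\rho_n=1$ on a ring and carries it over to the line by a conjecture. This suggests that non-identical agents should be symmetric on average. Is that so? If not, how much asymmetry can a platoon tolerate?

We answer both questions for independent gains in a compact subinterval of $(0,\infty)$, with identically distributed ratios (Theorem~\ref{thm:main}). The controllers may differ from link to link, subject to Assumption~\ref{as:1}. Exponential growth can be avoided only if
\[
 \E\rho^{1/2}\ge1\quad\text{and}\quad\E\rho^{-1/2}\ge1,
\]
whatever happens at the two ends of the platoon. For constant $\rho$ this is the condition $\rho=1$ of \cite{MHS}. For the usual platoon with a leader, if $\rho$ has a bounded density and $\E\rho^{1/2}\neq1$, then polynomial growth is achievable if and only if
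\begin{equation}\label{eq:window}
 \E\log\rho<0\quad\text{and}\quad\E\rho^{1/2}>1 .
\end{equation}
So symmetry on average is not necessary. In this class it even rules out polynomial growth.

Several ideas come from other fields. Hatano and Nelson \cite{HN} observed that localization by disorder competes with asymmetry. Hurowitz and Cohen \cite{HC} found, by physical arguments, that the relaxation spectrum of a random ring becomes complex at the threshold corresponding to $\E\rho^{1/2}=1$. Our recursion \eqref{eq:rec} is a form of the one studied by Derrida and Hilhorst \cite{DH}, whose power-law singularity was proved for a positive parameter in \cite{GGG}. The same exponent governs random walks in a random environment \cite{KKS}. For a platoon we need bounds for finite $N$ that are uniform along a complex curve tangent to the spectrum. We also need a converse for controllers that cannot be diagonalized together. The converse is modelled on the Carne--Varopoulos bound \cite{Carne}, in which the finite speed of waves constrains a random walk.

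\section{Mathematical preliminaries}

We consider finitely many agents with positions $X_n(s)$. Some of them, called \emph{regular}, are described by
\begin{equation}\label{eq:model}
 s^2X_n=\sum_{m\in\mathcal N_n}K_{nm}(s)(X_m-X_n)+W_n(s)\Delta_n ,
\end{equation}
where $\mathcal N_n$ is the set of agents measured by $n$ and $\Delta_n$ is a disturbance. The functions $K_{nm}$ and $W_n$ are meromorphic in $\re s>0$. The remaining agents may have any linear time-invariant dynamics and may use any information.

\begin{assumption}\label{as:1}
There are constants $\bar a,b>0$, independent of the number of agents, and \emph{positional gains} $a_{nm}>0$, $m\in\mathcal N_n$, such that for every regular agent and $0<\sigma\le\sigma_0:=1/(2b)$:
\begin{enumerate}[(a)]
\item $\sum_m a_{nm}\le\bar a$;
\item $K_{nm}(\sigma)$ is real and $|K_{nm}(\sigma)-a_{nm}|\le b\sigma a_{nm}$;
\item $W_n(\sigma)\ge1/2$.
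\end{enumerate}
By enlarging $b$ we may assume $\beta:=b^2\bar a\ge1$.
\end{assumption}

Delays and right-half-plane zeros are allowed. The two-integrator model of \cite{MHS}, with open loops $M_{\rm f}$ and $M_{\rm r}$, has $K_{n,n-1}=s^2M_{\rm f}$, $K_{n,n+1}=s^2M_{\rm r}$ and, up to a constant factor, $W_n=s^2M_{\rm f}$. With positive positional gains, as in \cite[Theorem~2]{MHS}, it satisfies Assumption~\ref{as:1} for large $b$.

We write $H_{nm}$ for the transfer function from $\Delta_m$ to $X_n$. If agent $0$ is an externally controlled leader, $T_n$ is the transfer function from $X_0$ to $X_n$. We put $\|F\|_\infty=\sup_{\re s>0}|F(s)|$, and $\|F\|_\infty=\infty$ if $F$ is unstable.

\begin{defn}
In a \emph{generalized path graph}, the agents $n=1,\dots,N-1$ are regular, $\mathcal N_n=\{n-1,n+1\}$, and
\[
 a_{n,n-1}=f_n,\qquad a_{n,n+1}=f_n\rho_n .
\]
Agents $0$ and $N$, and anything attached to them, are arbitrary. The \emph{path graph} is the special case without further agents in which $0$ is the leader and $N$ is regular, with $\mathcal N_N=\{N-1\}$ and $a_{N,N-1}=f_N$. In both cases $\Gamma_N$ is the largest of the norms $\|H_{nm}\|_\infty$ with $0\le n,m\le N$ and $m$ regular.
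\end{defn}

\begin{defn}
The \emph{positional walk} is the continuous-time Markov chain that jumps from a regular agent $n$ to $m\in\mathcal N_n$ at rate $a_{nm}$. Expectation for the walk started at $n$ is denoted by $\Ew_n$. Distances are measured in the undirected graph of its possible jumps.
\end{defn}

\section{Lower bounds for arbitrary interaction topologies}

At a small real $s=\sigma$, all weights in \eqref{eq:model} are positive. We bound the response there from above, using stability, and from below, using the positional walk. In this section the gains are deterministic, and
\[
 c_0=\frac{b}{32\beta},\qquad \lambda=\tfrac32\beta\sigma^2 .
\]

\subsection{Transfer functions on the real axis}

Let $\sigma\in[\sigma_0/2,\sigma_0]$. Then $\sigma^2\ge1/(16b^2)$ and $\sum_mK_{nm}(\sigma)\le3\bar a/2$. Hence an undisturbed regular agent satisfies
\begin{equation}\label{eq:contr}
 |X_n(\sigma)|\le q\max_{m\in\mathcal N_n}|X_m(\sigma)|,\qquad q=\frac{24\beta}{24\beta+1}\le e^{-1/(25\beta)} .
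\end{equation}

\begin{lemma}\label{lem:two}
Let $\|F\|_\infty\le\Gamma<\infty$, $d\ge0$, and $|F|\le\Gamma q^d$ on $[\sigma_0/2,\sigma_0]$. Then $|F(\sigma)|\le\Gamma e^{-c_0\sigma d}$ for $0<\sigma\le\sigma_0$.
\end{lemma}
\begin{proof}
On $[\sigma_0/2,\sigma_0]$ this follows from $c_0\sigma_0=1/(64\beta)$. The function
\[
 g(s)=\frac{2}{\pi^2}\int_{\sigma_0/2}^{\sigma_0}\log\left|\frac{s+t}{s-t}\right|\frac{dt}{t}
\]
is continuous in $\re s\ge0$, harmonic off the segment, and zero on the imaginary axis and at infinity. On the segment $g\le1$, since $\int_0^\infty\log|(1+t)/(1-t)|\,dt/t=\pi^2/2$. The maximum principle for subharmonic functions gives $\log|F/\Gamma|\le-g\,d/(25\beta)$. For $\sigma<\sigma_0/2$ the logarithm in the integral is at least $2\sigma/t$, so $g(\sigma)\ge8b\sigma/\pi^2$. Finally, $25\pi^2<256$.
\end{proof}

For a set $A$ of regular agents, let $\partial A$ consist of the agents outside $A$ that are measured from $A$. We use the following minimum principle. If
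\begin{equation}\label{eq:super}
 \sigma^2v_n\ge\sum_mK_{nm}(\sigma)(v_m-v_n),\qquad n\in A,
\end{equation}
and $v\ge0$ on $\partial A$, then $v\ge0$ on $A$, because \eqref{eq:super} fails at a negative minimum. The same holds with $\lambda$ and $a_{nm}$ in place of $\sigma^2$ and $K_{nm}(\sigma)$.

\begin{lemma}\label{lem:walk}
Let $0<\sigma\le\sigma_0$, let $v$ satisfy \eqref{eq:super}, and let $v\ge1$ on $\partial A$. Then $v_n\ge(\Ew_ne^{-\lambda\tau})^2$ on $A$, where $\tau$ is the exit time from $A$.
\end{lemma}
\begin{proof}
We know that $v\ge0$. We claim that $w=\sqrt v$ satisfies
\begin{equation}\label{eq:sqrt}
 \lambda w_n\ge\sum_ma_{nm}(w_m-w_n),\qquad n\in A.
\end{equation}
If $v_n=0$, then $v=0$ on $\mathcal N_n$ and the claim holds. Otherwise put $t_m=w_m/w_n$ and $K_{nm}(\sigma)=a_{nm}(1+e_m)$, so that $|e_m|\le b\sigma\le1/2$. For $|e|\le1/2$, minimization over $t$ gives
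\[
 (1+e)(t^2-1)-2(t-1)\ge-\frac{e^2}{1+e}\ge-2e^2 .
\]
Therefore $2\sum_ma_{nm}(t_m-1)\le\sigma^2+2\bar ab^2\sigma^2\le2\lambda$, which is \eqref{eq:sqrt}. The function $\Ew_ne^{-\lambda\tau}$ satisfies \eqref{eq:sqrt} with equality and equals one on $\partial A$. The minimum principle completes the proof.
\end{proof}

\subsection{Amplification and the positional walk}

\begin{theorem}\label{thm:graph}
Let Assumption~\ref{as:1} hold and let $0<\sigma\le\sigma_0$.
\begin{enumerate}[(i)]
\item Suppose that all agents except the leader are regular and that the walk can reach the leader from each of them. If $\tau$ is the hitting time of the leader and $d_n$ is the distance from $n$ to the leader, then
\[
 \|T_n\|_\infty\ge e^{c_0\sigma d_n}(\Ew_ne^{-\lambda\tau})^2 .
\]
\item Let $r\ge1$ be an integer, and suppose that all agents at distance less than $3r$ from an agent $x$ are regular. Let $\mathcal S\neq\emptyset$ be the set of agents at distance $r$ from $x$, and let $\tau$ be its hitting time. Let $\Gamma$ be the largest $\|H_{nm}\|_\infty$ with $m\in\mathcal S$ and $n$ within distance $3r$ of $x$. Then
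\[
 8\bar a|\mathcal S|\,\Gamma\ge e^{c_0\sigma r}(\Ew_xe^{-\lambda\tau})^2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that the left-hand sides are finite.

(i) The minimum principle and Lemma~\ref{lem:walk} give $(\Ew_me^{-\lambda\tau})^2\le T_m(\sigma)\le1$ for all $m$. Letting $\sigma\to0$ shows that $\|T_n\|_\infty\ge1$. Iterating \eqref{eq:contr} gives $T_n\le q^{d_n}$ on $[\sigma_0/2,\sigma_0]$. By Lemma~\ref{lem:two}, $T_n(\sigma)\le\|T_n\|_\infty e^{-c_0\sigma d_n}$.

(ii) Put $u_n=\sum_{m\in\mathcal S}H_{nm}$. Let $n=x$, or let $n$ be at distance $2r$ from $x$. All agents at distance less than $r$ from $n$ are regular and lie outside $\mathcal S$, so \eqref{eq:contr} can be iterated $r$ times. By Lemma~\ref{lem:two}, for these $n$,
\[
 |u_n(\sigma)|\le h:=|\mathcal S|\Gamma e^{-c_0\sigma r}.
\]
The function $v=\re u(\sigma)+h$ satisfies \eqref{eq:super} at distances less than $2r$ from $x$, and it is nonnegative at distance $2r$. Thus $v\ge0$ within distance $2r$. For $n\in\mathcal S$, equation \eqref{eq:model} now gives
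\[
 \Big(\sigma^2+\sum_mK_{nm}(\sigma)\Big)v_n\ge W_n(\sigma)\ge\tfrac12 .
\]
Since $\sigma^2\le\bar a/4$, we get $4\bar av\ge1$ on $\mathcal S$. Apply Lemma~\ref{lem:walk} to $4\bar av$ on the agents at distance less than $r$ from $x$, and use $v_x\le2h$.
\end{proof}

The same estimates give the main theorem of \cite{MHS} with an explicit margin.

\begin{corollary}\label{cor:awtf}
Consider identical agents that satisfy Assumption~\ref{as:1}, with front and rear couplings $K_{\rm f},K_{\rm r}$ and positional gains $a_{\rm f}\neq a_{\rm r}$. Let the wave transfer function $G_+$ be a solution of $s^2=K_{\rm f}(G_+^{-1}-1)+K_{\rm r}(G_+-1)$, and let $G_-$ solve the same equation with the subscripts exchanged. Then
\[
 \max(\|G_+\|_\infty,\|G_-\|_\infty)\ge\exp\big(2^{-14}\beta^{-2}\varepsilon\big),\qquad\varepsilon=|a_{\rm f}-a_{\rm r}|/\bar a .
\]
\end{corollary}
\begin{proof}
We may assume that $a_{\rm f}>a_{\rm r}$ and that $G_+$ is stable. For $s\in(0,\sigma_0]$ the equation has one root in $(0,1)$ and one in $(1,\infty)$. As $s\to0$ they tend to $1$ and $a_{\rm f}/a_{\rm r}$, respectively. By continuity, $G_+$ is the same root throughout. If it is the larger one, then $\|G_+\|_\infty\ge a_{\rm f}/a_{\rm r}\ge e^\varepsilon$.

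Otherwise $\|G_+\|_\infty\ge1$, and $G_+\le K_{\rm f}/(\sigma^2+K_{\rm f})\le q$ on $[\sigma_0/2,\sigma_0]$. Inequality \eqref{eq:sqrt} for $v_n=G_+(\sigma)^n$, together with $t-1\ge\log t$, gives $\log G_+(\sigma)\ge-2\lambda/(\varepsilon\bar a)$. By Lemma~\ref{lem:two},
\[
 \log\|G_+\|_\infty\ge c_0\sigma-3\beta\sigma^2/(\varepsilon\bar a).
\]
For $\sigma=\varepsilon/(192\beta b)$, the right-hand side equals $\varepsilon/(12288\beta^2)$.
\end{proof}

\section{Wave transfer functions for random gains}

\begin{assumption}\label{as:2}
The pairs $(f_n,\rho_n)$, $n\ge1$, are independent and take values in a fixed compact subset of $(0,\infty)^2$, with $f_n(1+\rho_n)\le\bar a$. Every $\rho_n$ has the distribution of one random variable $\rho$.
\end{assumption}

We write $\E$ and $\Prob$ for expectation and probability with respect to the gains. From now on, $c$ and $C$ denote positive deterministic constants that do not depend on $N$ and may change from line to line.

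\subsection{The wave recursion}

Let $L$ be the $N\times N$ matrix of positional gains of the path graph,
\[
 (Lx)_n=f_n(x_n-x_{n-1})+f_n\rho_n(x_n-x_{n+1}),
\]
where $x_0=0$ and the second term is absent for $n=N$. Solving for the differences $x_n-x_{n-1}$ gives
\begin{equation}\label{eq:inv}
 (L^{-1})_{nm}=\frac1{f_m}\sum_{i=1}^{\min(n,m)}\rho_i\cdots\rho_{m-1},
\end{equation}
where empty products equal one. The matrix $L$ is self-adjoint for the weights $\pi_n=\rho_1\cdots\rho_{n-1}/f_n$. It is invertible and diagonally dominant, so its eigenvalues are positive. Let $\lambda_{\min}$ be the smallest. Let $L_k$ be the principal submatrix with indices $k,\dots,N$. By interlacing, its eigenvalues are at least $\lambda_{\min}$.

For $z\notin(-\infty,0)$, define the transfer function of the $k$th link by
\begin{equation}\label{eq:G}
 G_k(z)=f_k[(z+L_k)^{-1}]_{kk}=f_k\frac{\det(z+L_{k+1})}{\det(z+L_k)} .
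\end{equation}
It plays the role of $G_+$, but includes all reflections from the agents behind. A Schur complement gives
\begin{equation}\label{eq:rec}
 G_k=\frac1{1+Y_k},\qquad Y_k=\frac z{f_k}+U_k,\qquad U_k=\rho_k(1-G_{k+1})=\frac{\rho_kY_{k+1}}{1+Y_{k+1}},
\end{equation}
with $U_N=0$. For $n\ge m$, the matrix $R=(z+L)^{-1}$ satisfies
\begin{equation}\label{eq:R}
 R_{nm}=R_{mm}\prod_{k=m+1}^nG_k,\qquad R_{mn}=\frac{\pi_n}{\pi_m}R_{nm}.
\end{equation}
For $z>0$, $G_k(z)$ is the Laplace transform of the time that the positional walk needs to pass from $k$ to $k-1$.

\begin{lemma}\label{lem:lin}
Define $S_N=1/f_N$, $Q_N=0$ and
\[
 S_k=1/f_k+\rho_kS_{k+1},\qquad Q_k=\rho_k(Q_{k+1}+S_{k+1}^2).
\]
Then $0\le Y_k(z)\le zS_k$ for $z>0$, and $|Y_k(z)/z-S_k|\le Q_k|z|^2/\im z$ for $\im z>0$.
\end{lemma}
\begin{proof}
The case $k=N$ is immediate. For $k<N$, the function $F_k=Y_k/z$ satisfies $F_k=1/f_k+\rho_kF_{k+1}/(1+zF_{k+1})$. Hence $F_k(0)=S_k$ and $F_k'(0)=-Q_k$. By the spectral theorem, $G_{k+1}(z)=\sum_iw_i\lambda_i/(z+\lambda_i)$ with $\lambda_i>0$, $w_i\ge0$ and $\sum_iw_i=G_{k+1}(0)=1$. Thus $F_k=1/f_k+\rho_k\sum_iw_i/(z+\lambda_i)$, which proves the first claim. Moreover,
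\[
 F_k(z)-S_k=-z\rho_k\sum_i\frac{w_i}{\lambda_i(z+\lambda_i)},\qquad Q_k=\rho_k\sum_i\frac{w_i}{\lambda_i^2}.
\]
The second claim follows from $|z+\lambda_i|\ge\lambda_i\im z/|z|$.
\end{proof}

\subsection{A function that averages the reflections}

In this subsection and the next, $\rho$ has a bounded density and satisfies \eqref{eq:window}. By convexity of $t\mapsto\E\rho^t$, there is an $\alpha$ such that
\[
 \E\rho^\alpha=1,\qquad 0<\alpha<1/2 .
\]
Let $S=1+\rho_1+\rho_1\rho_2+\cdots$. It has the distribution of $1+\rho S'$, where $S'$ is a copy of $S$ independent of $\rho$. We use the Kesten--Goldie theorem \cite{Kesten}, \cite[Theorem~4.1]{Goldie}: \emph{if $\log\rho$ is bounded and non-arithmetic, and $\E\rho^\alpha=1$ for some $\alpha>0$, then $x^\alpha\Prob(S>x)$ tends to a limit $C_K\in(0,\infty)$ as $x\to\infty$.}

For $0<p\le1/2$ and $y\in\mathbb C$, define
\[
 \Phi(y)=\E|1+yS|^{-p}.
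\]
The factorization $1+y(1+\rho S')=(1+y)\big(1+\frac{\rho y}{1+y}S'\big)$ gives
\begin{equation}\label{eq:ident}
 \E\,\Phi\Big(\frac{\rho y}{1+y}\Big)=|1+y|^p\,\Phi(y),\qquad y\ne-1 .
\end{equation}

\begin{lemma}\label{lem:phi}
If $p$ is small enough, then:
\begin{enumerate}[(i)]
\item $c(1+|y|)^{-p}\le\Phi(y)\le C$;
\item $|\log\Phi(y)-\log\Phi(y')|\le C|y-y'|^\alpha$ whenever $|y-y'|\le1$;
\item $t^{-\alpha}\log\Phi(tw)\to-J(w)$ as $t\downarrow0$, locally uniformly in $w\in\mathbb C$, where $J$ is continuous, $J(tw)=t^\alpha J(w)$ for $t\ge0$, and $J(w)>0$ for $w\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho_-\le\rho\le\rho_+$ with $\rho_->0$, and let $\varphi$ be the density of $\rho$. The density of $\rho S'$ vanishes below $\rho_-$. At $u\ge\rho_-$ it equals
\[
 \E\big[\varphi(u/S')/S'\big]\le Cu^{-1}\Prob(S'\ge u/\rho_+)\le Cu^{-1-\alpha}.
\]
Hence $1/S$ has a density $\psi(v)\le Cv^{\alpha-1}$, supported in $[0,1]$, and
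\[
 \Phi(y)=\int_0^1v^p|v+y|^{-p}\psi(v)\,dv .
\]

We first show that
\begin{equation}\label{eq:holder}
 |\Phi(y)-\Phi(y')|\le C\delta^\alpha,\qquad\delta=|y-y'| .
\end{equation}
Since $p+\alpha<1$, we have $v^{p+\alpha-1}|v-v_*|^{-p}\le v^{\alpha-1}+|v-v_*|^{\alpha-1}$ for every real $v_*$. So for every interval $I\subset(0,\infty)$,
\begin{equation}\label{eq:int}
 \int_Iv^{p+\alpha-1}|v-v_*|^{-p}\,dv\le C|I|^\alpha .
\end{equation}
Put $v_0=-\re y$. By \eqref{eq:int}, the region $|v-v_0|\le2\delta$ contributes at most $C\delta^\alpha$ to each of $\Phi(y)$ and $\Phi(y')$. Outside this region,
\[
 \big||v+y|^{-p}-|v+y'|^{-p}\big|\le C\delta|v-v_0|^{-p-1}.
\]
By \eqref{eq:int} again, the region $2^i\delta<|v-v_0|\le2^{i+1}\delta$ contributes at most $C2^{-i}(2^i\delta)^\alpha$ to the difference. Summing over $i\ge1$ proves \eqref{eq:holder}.

The lower bound in (i) follows from $|1+yS|\le(1+|y|)S$. The upper bound follows from \eqref{eq:holder} and $\Phi(0)=1$ if $|y|\le2$, and from $|v+y|\ge1$ otherwise. In (ii), either $|y|,|y'|\le3$, and we use (i) and \eqref{eq:holder}, or $|y|,|y'|\ge2$, and we use $\big|\log|v+y|-\log|v+y'|\big|\le\delta$.

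For (iii), put $\psi_t(v)=t^{1-\alpha}\psi(tv)$, so that
\[
 t^{-\alpha}(1-\Phi(tw))=\int_0^\infty\big(1-|1+w/v|^{-p}\big)\psi_t(v)\,dv .
\]
We have $\psi_t(v)\le Cv^{\alpha-1}$, and $\int_0^v\psi_t\to C_Kv^\alpha$ by the Kesten--Goldie theorem. The bracket lies in $L^1(v^{\alpha-1}dv)$. Approximating it by step functions shows that the integral tends to
\[
 J(w)=C_K\alpha\int_0^\infty\big(1-|1+w/v|^{-p}\big)v^{\alpha-1}dv .
\]
By \eqref{eq:holder}, the functions $t^{-\alpha}(1-\Phi(tw))$ are equicontinuous in $w$. So the convergence is locally uniform, $J$ is continuous, and $-t^{-\alpha}\log\Phi(tw)$ has the same limit. Homogeneity follows by scaling $v$.

It remains to prove positivity. Let $w=e^{\jmath\theta}$ with $|\theta|\le\pi$, and put $x=\log|1+w/v|$. Then
\[
 \big|(1-e^{-px})/p-x\big|\le px^2(1+e^{-x/2}),\qquad\log|1-1/v|\le x\le\log(1+1/v).
\]
The second bound shows that $\int_0^\infty x^2(1+e^{-x/2})v^{\alpha-1}dv$ is bounded uniformly in $\theta$. Therefore, uniformly in $\theta$,
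\[
 \lim_{p\to0}\frac{J(w)}p=C_K\alpha\int_0^\infty\log|1+w/v|\,v^{\alpha-1}dv=C_K\pi\frac{\cos\alpha\theta}{\sin\pi\alpha}.
\]
For $|\theta|<\pi$, the last equality follows by integration by parts from $\int_0^\infty v^{\alpha-1}(v+w)^{-1}dv=\pi w^{\alpha-1}/\sin\pi\alpha$. It extends to $|\theta|=\pi$ by dominated convergence. Since $\alpha<1/2$, the limit is at least $C_K\pi\cot\pi\alpha>0$.
\end{proof}

The last step is where the threshold $\E\rho^{1/2}=1$ arises. We fix such a $p$.

\subsection{Attenuation at low frequencies}

Put $D_k(z)=\log\Phi(U_k(z))-\log\Phi(Y_k(z))$.

\begin{lemma}\label{lem:sum}
There are constants $\eta>0$ and $C$ such that almost surely, for all large $N$,
\[
 \sum_{k\in I}D_k(z)\ge-C\log N
\]
for every interval $I\subset\{1,\dots,N\}$ and every $z\neq0$ with $|z|^2\le\eta\im z$.
\end{lemma}
\begin{proof}
Note that $|z|\le\eta$. For small $\eta$, Lemma~\ref{lem:phi}(ii) gives
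\begin{equation}\label{eq:bad}
 D_k\ge-C_0|z|^\alpha\quad\text{for all }k,
\end{equation}
with $C_0$ independent of $\eta$.

\emph{Good agents.} Let $\mu=\E\log\rho<0$. Call an interval of $i$ indices \emph{atypical} if the sum of $\log\rho_n$ over it differs from $i\mu$ by more than $i|\mu|/4$. Call $k$ \emph{$\ell$-good} if no atypical interval of length at least $\ell$ starts at $k$. This definition uses the infinite sequence $(\rho_n)$ and depends on neither $z$ nor $N$.

If $k$ is $\ell$-good, the products $\xi_i=\rho_k\cdots\rho_{k+i-1}$ satisfy $C_\ell^{-1}e^{5\mu i/4}\le\xi_i\le C_\ell e^{3\mu i/4}$ for all $i\ge0$. Hence
\[
 S_k\le C\sum_{i\ge0}\xi_i\qquad\text{and}\qquad Q_k=\sum_{i=1}^{N-k}\xi_iS_{k+i}^2\le C\sum_{i\ge1}\xi_i^{-1}\Big(\sum_{l\ge i}\xi_l\Big)^2
\]
are bounded by a constant that depends only on $\ell$. Lemmas~\ref{lem:lin} and~\ref{lem:phi}(iii) now give, as $\eta\to0$,
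\[
 |z|^{-\alpha}D_k=J(z/|z|)\big(S_k^\alpha-(S_k-1/f_k)^\alpha\big)+o(1).
\]
For fixed $\ell$, the error is uniform in $z$, $N$, the gains and the $\ell$-good index $k$. So there are $c_\ell,\eta_\ell>0$ such that
\begin{equation}\label{eq:good}
 D_k\ge c_\ell|z|^\alpha\quad\text{if $k$ is $\ell$-good and }\eta\le\eta_\ell .
\end{equation}

\emph{Most agents are good.} By Hoeffding's inequality, an interval of length $i$ is atypical with probability at most $2e^{-2\nu i}$, for some $\nu>0$. Fix $\delta>0$, and suppose that more than $\delta|I|$ agents of $I$ are not $\ell$-good. Take the first such agent and an atypical interval of length at least $\ell$ that starts there. Repeat with the first such agent beyond this interval, and so on. We obtain disjoint atypical intervals that start in $I$ and have total length at least $\delta|I|$. By independence and a union bound, this has probability at most
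\[
 e^{-\nu\delta|I|}\Big(1+\sum_{i\ge\ell}2e^{-\nu i}\Big)^{|I|}\le e^{-\nu\delta|I|/2},
\]
provided that $\ell$ is at least some $\ell(\delta)$. By the Borel--Cantelli lemma, almost surely for large $N$, every interval $I\subset\{1,\dots,N\}$ with $|I|\ge C_\delta\log N$ contains at most $\delta|I|$ agents that are not $\ell(\delta)$-good.

\emph{Summation.} Choose $\ell_1=\ell(1/2)$, then $\delta=c_{\ell_1}/(2C_0)$, then $\ell_2=\max(\ell_1,\ell(\delta))$, and finally $\eta\le\min(1,\eta_{\ell_1},\eta_{\ell_2})$ small enough for \eqref{eq:bad}. Let $|I|\ge C\log N$. By \eqref{eq:good}, at least half of the terms are at least $c_{\ell_1}|z|^\alpha$, and at most $\delta|I|$ terms are negative. By \eqref{eq:bad}, the sum is nonnegative. For shorter intervals, \eqref{eq:bad} alone gives the claim.
\end{proof}

\section{Implications for platoons with asymmetric coupling}

We can now prove the main result.

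\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:2} hold. Each of the following statements holds almost surely for all sufficiently large $N$. In (a) and (b), the controllers are subject only to Assumption~\ref{as:1} with fixed $\bar a$ and $b$. They may depend on $N$ and on all the gains.
\begin{enumerate}[(a)]
\item If $\E\rho^{1/2}<1$ or $\E\rho^{-1/2}<1$, then $\Gamma_N\ge e^{cN}$ for every generalized path graph. If $\E\rho^{1/2}<1$, then also $\|T_N\|_\infty\ge e^{cN}$ for the path graph.
\item If $\E\log\rho\ge0$ and $\Prob(\rho=1)<1$, then $\Gamma_N\ge\exp(N^{1/4})$ for the path graph.
\item Let $\rho$ have a bounded density, with $\E\log\rho<0$ and $\E\rho^{1/2}>1$. Fix $b\ge b_0$, where $b_0$ is a deterministic constant independent of $N$. Then the path graph with the PD controllers $K_{nm}(s)=a_{nm}(1+bs)$ and $W_n=1$ is asymptotically stable, and
\[
 \Gamma_N\le N^C,\qquad\max_n\|T_n\|_\infty\le N^C .
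\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (a).} Let $\E\rho^{1/2}<1$, and choose $\gamma\in(1/2,1)$ with $\E\rho^\gamma<1$. The variables $\hat S_k=\sum_{i\ge0}\rho_k\cdots\rho_{k+i-1}$ form a stationary ergodic sequence, and
\[
 \E\hat S_k^\gamma\le\sum_{i\ge0}(\E\rho^\gamma)^i<\infty .
\]
We have $S_k\le C\hat S_k$, and $\log(1+x)\le x^\gamma/\gamma$ for $x\ge0$. By Lemma~\ref{lem:lin} and the ergodic theorem, almost surely for large $N$ and all $\lambda>0$,
\begin{equation}\label{eq:laplace}
 \prod_{k=1}^NG_k(\lambda)\ge\exp\Big(-C\lambda^\gamma\sum_{k=1}^N\hat S_k^\gamma\Big)\ge e^{-C\lambda^\gamma N}.
\end{equation}
The left-hand side is the Laplace transform of the passage time from $N$ to $0$. Theorem~\ref{thm:graph}(i) therefore gives
\[
 \log\|T_N\|_\infty\ge N(c_0\sigma-C\sigma^{2\gamma}).
\]
Since $2\gamma>1$, the bracket is positive for a small fixed $\sigma$.

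For a generalized path graph, use Theorem~\ref{thm:graph}(ii) with $r=\lfloor N/6\rfloor$, $x=3r$ and $\mathcal S=\{2r,4r\}$. Until it hits $\mathcal S$, the walk coincides with that of the path graph, and it hits $\mathcal S$ no later than $2r$. Hence
\[
 \Ew_xe^{-\lambda\tau}\ge\prod_{k=2r+1}^{3r}G_k(\lambda)\ge e^{-C\lambda^\gamma N}
\]
by \eqref{eq:laplace} and $G_k(\lambda)\le1$. We get $\log(16\bar a\Gamma_N)\ge c_0\sigma r-C\sigma^{2\gamma}N$, and conclude as before.

If $\E\rho^{-1/2}<1$, reverse the order of the agents. The ratios become $1/\rho_n$. The same argument applies with $\hat S_k=\sum_{i\ge0}(\rho_k\rho_{k-1}\cdots\rho_{k-i+1})^{-1}$, after $(\rho_n)$ is extended to a two-sided independent and identically distributed sequence.

\smallskip
\emph{Part (b).} Letting $s\downarrow0$ in \eqref{eq:model} and using \eqref{eq:inv}, we obtain
\begin{equation}\label{eq:dc}
 \Gamma_N\ge\tfrac12(L^{-1})_{mm}\ge\frac{\rho_i\cdots\rho_{m-1}}{2\bar a},\qquad1\le i\le m\le N .
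\end{equation}
Take $\lfloor\sqrt N\rfloor-1$ disjoint intervals of length $\lfloor\sqrt N\rfloor$ in $\{1,\dots,N-1\}$. On each of them, the sum of $\log\rho_n$ exceeds $2N^{1/4}$ with probability at least $c$, for large $N$. This follows from the central limit theorem if $\E\log\rho=0$, and from the law of large numbers otherwise. The probability that no interval has this property is at most $e^{-c\sqrt N}$. The Borel--Cantelli lemma and \eqref{eq:dc} prove the claim.

\smallskip
\emph{Part (c).} The characteristic polynomial is $\prod_i(s^2+b\lambda_is+\lambda_i)$, where $\lambda_i>0$ are the eigenvalues of $L$. So the system is asymptotically stable. With $z=s^2/(1+bs)$,
\[
 H_{nm}(s)=R_{nm}(z)/(1+bs),\qquad T_n(s)=f_1R_{n1}(z).
\]
It suffices to bound the entries of $R$ for $s=\jmath\omega$, $\omega>0$. On this curve,
\begin{equation}\label{eq:curve}
 z=\frac{-\omega^2+\jmath b\omega^3}{1+b^2\omega^2},\qquad\frac{|z|^2}{\im z}=\frac\omega b,\qquad\frac{\im z}{|z|}=\frac{b\omega}{\sqrt{1+b^2\omega^2}} .
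\end{equation}
Put $\omega_1=\sqrt{2\bar a}$ and $b_0=\max(\omega_1/\eta,\bar a^{-1/2})$, with $\eta$ from Lemma~\ref{lem:sum}.

\emph{Step 1: reduction to products.} Since $\E\rho^\alpha=1$, Markov's inequality gives $\Prob(\rho_i\cdots\rho_m>N^{4/\alpha})\le N^{-4}$. So almost surely for large $N$, all these products with $i\le m\le N$ are at most $N^{4/\alpha}$. It follows that $\pi_n/\pi_m\le N^C$ for $n\ge m$ and, by \eqref{eq:inv}, that $\lambda_{\min}\ge N^{-C}$.

Let $t\ge\lambda_{\min}$. If $|z|\le t/2$, then $|z+t|\ge t/2$. Otherwise $\omega^2\ge|z|>t/2$, and we use $|z+t|\ge t\im z/|z|$ with \eqref{eq:curve}. In both cases,
\begin{equation}\label{eq:dist}
 |z+t|\ge N^{-C}.
\end{equation}
By the spectral theorem, $|R_{mm}|$, $|G_m|$ and $|U_m|$ are at most $N^C$ for all $m$ and $\omega$. In view of \eqref{eq:R}, it remains to bound
\[
 P_{mn}(\omega)=\prod_{k=m+1}^n|G_k(z)|,\qquad1\le m<n\le N .
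\]

\emph{Step 2: frequencies $\omega\ge\omega_1$.} By \eqref{eq:curve},
\[
 |1+\rho_k+z/f_k|^2=(1+\rho_k)^2+\frac{\omega^2\big(\omega^2-2f_k(1+\rho_k)\big)}{f_k^2(1+b^2\omega^2)}\ge(1+\rho_k)^2 .
\]
The same calculation with $0$ in place of $\rho_N$ gives $|G_N|\le1$. By \eqref{eq:rec}, $|1/G_k|\ge1+\rho_k-\rho_k|G_{k+1}|$ for $k<N$. Induction gives $|G_k|\le1$ for all $k$, so $P_{mn}\le1$.

\emph{Step 3: one frequency $\omega\le\omega_1$.} For $2\le k\le N$, put
\[
 Z_k=|G_k|^p\,\frac{\Phi(U_{k-1})}{\Phi(Y_k)} .
\]
The variables $Y_k$ and $Z_{k+1},\dots,Z_N$ are functions of $(f_i,\rho_i)_{i\ge k}$, and $\rho_{k-1}$ is independent of these pairs. By \eqref{eq:rec} and \eqref{eq:ident}, the conditional mean of $Z_k$ given these pairs is one. Hence
\begin{equation}\label{eq:mart}
 \E\prod_{k=m+1}^nZ_k=1 .
\end{equation}
The definitions of $Z_k$ and $D_k$ give the identity
\[
 P_{mn}^p=\frac{\Phi(U_n)}{\Phi(U_m)}\exp\Big(-\sum_{k=m+1}^nD_k\Big)\prod_{k=m+1}^nZ_k .
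\]
The first factor is at most $N^C$, by Lemma~\ref{lem:phi}(i) and Step~1. So is the second, by Lemma~\ref{lem:sum}, because $\omega/b\le\eta$. Thus, almost surely for large $N$,
\begin{equation}\label{eq:PZ}
 P_{mn}(\omega)^p\le N^C\prod_{k=m+1}^nZ_k\qquad\text{for all }m<n\text{ and }0<\omega\le\omega_1 .
\end{equation}

\emph{Step 4: all frequencies $\omega\le\omega_1$.} By \eqref{eq:G}, $\log P_{mn}$ is a term independent of $\omega$ plus a signed sum of at most $2N$ terms $\log|z+t|$ with $t\ge\lambda_{\min}$. By \eqref{eq:dist}, it is Lipschitz on $(0,\omega_1]$ with constant $N^{C_1}$, for a deterministic $C_1$. Choose a deterministic grid of $O(N^{C_1})$ points in $(0,\omega_1]$ with mesh at most $N^{-C_1}$. By \eqref{eq:mart} and Markov's inequality, the probability that $\prod_{k=m+1}^nZ_k>N^{C_1+4}$ for some $m$, $n$ and some grid point is $O(N^{-2})$. The Borel--Cantelli lemma and \eqref{eq:PZ} give $P_{mn}\le N^C$ on the grid, almost surely for large $N$. The Lipschitz bound extends this to $(0,\omega_1]$ at the cost of a factor $e$.
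\end{proof}

\begin{corollary}
Let Assumption~\ref{as:2} hold, let $\rho$ have a bounded density, and let $\E\rho^{1/2}\ne1$. Almost surely, the path graph admits controllers that satisfy Assumption~\ref{as:1} and keep $\Gamma_N$ polynomially bounded if and only if \eqref{eq:window} holds. In that case PD controllers suffice.
\end{corollary}

For example, let $\log\rho$ be uniform on $[-\bar\mu-h,-\bar\mu+h]$, so that $\bar\mu$ is the mean preference for the front neighbour and $h>0$ is the spread. Then \eqref{eq:window} reads
\[
 0<\bar\mu<2\log\frac{\sinh(h/2)}{h/2}.
\]
As $h\to0$, this interval shrinks to the point $\bar\mu=0$, the symmetric coupling of \cite{MHS}. Inside it, $\rho_1\cdots\rho_N$ is exponentially small, and yet all the norms are polynomially bounded. Above it, no choice of velocity or higher-order couplings within Assumption~\ref{as:1} prevents exponential growth.

Part (c) does not conflict with \cite{Fiedler}, because \eqref{eq:window} forces $\Prob(\rho>1)>0$. Whenever $\Prob(\rho>1)>0$, there is a $\delta>0$ such that, almost surely for large $N$, some $c\log N$ consecutive ratios exceed $1+\delta$. By \eqref{eq:dc}, both $\Gamma_N$ and $1/\lambda_{\min}$ are then at least a positive power of $N$. So the polynomial bound on $\Gamma_N$ in (c) cannot be replaced by a constant. It also follows that (a) covers platoons without the uniform eigenvalue bound on which \cite{Fiedler,Scaling} rely.

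\section{Conclusions}

For independent positive gains in a compact interval, and for controllers with uniformly regular low-frequency behaviour, the symmetry condition $\rho=1$ becomes the pair of inequalities $\E\rho^{\pm1/2}\ge1$. If either fails, amplification is exponential for every boundary condition. If $\rho$ has a bounded density, $\E\log\rho<0$ and $\E\rho^{1/2}>1$, then PD control of the path graph gives polynomial scaling. We have not settled the borderline $\E\rho^{1/2}=1$, sufficiency for distributions without a bounded density, or the best polynomial exponent.

\end{document}
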